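# Decision Trees Cannot Be Learned as Decision Trees in Polynomial Time under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Several techniques learn decision trees in polynomial time with membership queries, and none of them returns a decision tree. The interpolation algorithm of Bshouty and Mansour, for example, identifies a tree of depth $\log n$ exactly, but returns a multivariate polynomial. For the uniform distribution it has remained open whether a tree can be returned in polynomial time. The known hardness results all choose their own distribution.

We show that it cannot, assuming the randomized exponential time hypothesis. For every constant $A$, an algorithm that queries a tree of depth $\log n$ needs time $n^{\Omega(\log\log n)}$ to output a tree of size $n^A$ with error $1/n$ under the uniform distribution. This holds even if the algorithm is given the polynomial of the target. The same bound holds for distinguishing trees of depth $\log n$ from functions that are $4/n$-far from every tree of size $n^A$. The proof hides a satisfying assignment of a formula in the choice of the variables at the top of a shallow tree.

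## 1 Introduction

Decision trees can be learned with membership queries in several ways. Kushilevitz and Mansour [KM93] learn them under the uniform distribution and output the sign of a sum of parities. Bshouty [Bs93] learns them under any distribution and outputs a depth 3 formula. Bshouty and Mansour [BM95] output a parity of terms. Their hypothesis is accurate under all constant bounded product distributions at once, and for trees of depth $O(\log n)$ it is exact.

Algorithms that output a tree are slower. For a target with $s$ leaves, those of Ehrenfeucht and Haussler [EH89] and Mehta and Raghavan [MR02] take time $n^{O(\log(s/\epsilon))}$. Blanc, Lange, Qiao and Tan [BLQT22] use membership queries under the uniform distribution and obtain time

$$poly(n)\cdot (s/\epsilon)^{O(\log((\log s)/\epsilon))}.$$

They left open whether polynomial time is possible.

Lower bounds for learning with tree hypotheses appear in [HJLT96, ABF+08, KST23a, Bs23]. Koch, Strassle and Tan showed that the problem is NP-hard with membership queries [KST23b], even if the hypothesis may be larger than the target by any constant factor [KST24]. In all of these results the distribution is built by the reduction. To our knowledge, no superpolynomial lower bound was known for the uniform distribution with queries.

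In this paper we give one. Assuming the randomized exponential time hypothesis, we prove the following for every constant $A\ge1$.

1. Given membership queries to a decision tree of depth $\log n$, finding a decision tree of size $n^A$ with error at most $1/n$ under the uniform distribution requires time $n^{\Omega(\log\log n)}$.

A polynomial time algorithm can only write a tree of polynomial size. So no $poly(n,s,1/\epsilon)$ time algorithm learns decision trees under the uniform distribution with membership queries and a decision tree hypothesis. The target in (1) is exactly a small tree, and there is no noise.

2. The same bound holds when the algorithm is given the multivariate polynomial of the target over $GF(2)$.

Thus the hard step is to convert the hypothesis of [BM95] back into a tree.

3. The same bound holds for deciding whether a function is a tree of depth $\log n$ or is $4/n$-far from every tree of size $n^A$. In particular, it holds for approximating decision tree depth within any constant factor in this range.

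Some assumption is needed, since the learning problem is easy if P = NP. Since it has a quasipolynomial algorithm, NP-hardness is not to be expected. Our bound has the same form as the running time of [BLQT22] for constant $\epsilon$, but we prove it for $\epsilon=1/n$. We do not settle the case of constant $\epsilon$, and we do not claim that the exponent is optimal for $\epsilon=1/n$.

The approach is as follows. From a formula with $N$ clauses we build a function $f$ with a parameter $k=O(N/\log N)$. The function is an OR of many local conditions, which we call players. A satisfying assignment names $k$ variables whose values eliminate all players but one, and this gives a tree of depth $2k$. If the formula is unsatisfiable, then no substitution of zeros for $Ck$ variables makes $f$ constant, where the constant $C$ is as large as we wish. The choice of each of the $k$ variables carries $\Omega(\log k)$ bits of the assignment. This is the source of the factor $\log\log n$.

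Several ingredients come from earlier work. Lower bounds of the form $k^{\Omega(k)}$ by such packing originate in [LMS18]. Our first lemma combines multiplication codes and tensor codes as in [M13, BKK+16], with the plane test of [BS06, V15], and we claim no novelty for that method. The function $f$ resembles the sink function of [CMS20], played on a random tournament [E63]. Unambiguous DNFs with long 0-certificates were constructed in [G15, BBG+21]. What we need is such a DNF in which the certificate length, and the depth of the whole tree, depend on satisfiability. The counting in Section 4 follows the fingerprint arguments of [KW82, AK02, AS03].

## 2 Labeling Problems

Logarithms are to base 2. The size of a tree is its number of leaves. Errors and distances are measured under the uniform distribution.

We use the randomized exponential time hypothesis (rETH) in the following form: there is a $\delta>0$ such that no bounded error randomized algorithm decides the satisfiability of 3-CNF formulas with $N$ clauses in time $O(2^{\delta N})$. This follows from the usual form by the sparsification lemma [IPZ01]. Throughout, $\varphi$ is such a formula and $N$ is sufficiently large.

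A *labeling problem* has a set $V$ of $m$ vertices and the label set $\{0,1\}^b$. For every two distinct vertices it specifies which pairs of labels are *compatible*. A *solution on* $S\subseteq V$ gives each vertex of $S$ a label so that every two are compatible.

**Lemma 1.** Let $\gamma=1/150$. From $\varphi$ one can construct in time $2^{o(N)}$ a labeling problem with $m=\Theta(N^{1/4})$ and $mb=O(N)$, in which compatibility can be decided in time $poly(N)$, such that:

1. If $\varphi$ is satisfiable, there is a solution on $V$.
2. Otherwise, every labeling of $V$ has at least $\gamma m^2$ incompatible unordered pairs.

The proof is in the appendix.

Fix a positive integer $C$. Hidden constants may depend on $C$. Define

$$\lambda=\frac{8C}{\gamma},\qquad t=\frac{2\lambda}{\gamma},\qquad K=\left\lfloor \frac{m^{1/(2t+7)}}{4}\right\rfloor,\qquad \rho=\frac1{4K},$$

$$\ell=\left\lceil \frac{8\lambda b}{\log K}\right\rceil,\qquad k=m\ell,\qquad h=\rho^{-(2t+3)},\qquad g=\left\lceil\frac{256}{\gamma\rho^2}\right\rceil .$$

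Here $\lambda$ and $t$ are integer constants, $K=N^{\Omega(1)}$ and $\rho=o(1)$. Therefore

$$k=O(N/\log N)\qquad\text{and}\qquad h\le \rho^4m. \tag{1}$$

We first encode the labels over the alphabet $[K]=\{1,\ldots,K\}$.

**Lemma 2.** In time $2^{o(N)}$ one can construct a map $E:\{0,1\}^b\to[K]^\ell$ such that the images of any two distinct labels agree in at most $\ell/(4\lambda)$ positions.

**Proof.** Choose the words greedily. Each word excludes at most $2^\ell K^{\ell-\ell/(4\lambda)}$ words. So we can choose at least

$$K^{\ell/(4\lambda)}2^{-\ell}\ \ge\ K^{\ell/(8\lambda)}\ \ge\ 2^b$$

of them. The time is $K^{O(\ell)}=2^{o(N)}$. $\Box$

Next we take $h$ *teams*, each with $4^h$ *players*. Team $j$ receives a set $P_j\subseteq V$, and player $u$ receives a set $Z_u\subseteq V$. Every vertex is placed in every set independently with probability $\rho$. We write $P(u)$ for the set of the team of $u$. For every two distinct players we independently choose one of the arcs $u\to w$ and $w\to u$, each with probability $1/2$.

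**Lemma 3.** With probability $1-o(1)$ the following hold.

(a) Every set has at most $2\rho m$ vertices. Also, $|P_j\cap Z_u\cap Z_w|\le2\rho^3m$ for all $j$ and all $u\ne w$.

(b) For every $Y\subseteq V$ with $|Y|\ge\gamma\rho m/8$, all but at most $g$ of the sets $P_j,Z_u$ contain at least $\rho|Y|/2$ vertices of $Y$.

(c) Every player has an outgoing arc. For every set $D$ of fewer than $h$ players, every team has a player with no arc into $D$.

**Proof.** There are $e^{O(h)}$ sets, and $h=o(\rho^3m)$ by (1). By the Chernoff bound, each inequality in (a) fails with probability at most $e^{-\rho^3m/3}$. A union bound gives (a).

For a fixed $Y$ in (b), the sets fail independently, each with probability at most $e^{-\rho|Y|/8}\le e^{-\gamma\rho^2m/64}$. So the probability that $g$ sets fail for some $Y$ is at most

$$2^m e^{O(hg)}e^{-g\gamma\rho^2m/64}\ \le\ 2^me^{-g\gamma\rho^2m/128}\ \le\ 2^me^{-2m}.$$

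For (c), fix $D$ and a team. The players of the team outside $D$ independently have no arc into $D$, each with probability at least $2^{-h}$. All of them fail with probability at most $\exp(-(4^h-h)2^{-h})$. There are only $e^{O(h^2)}$ choices of $D$ and the team. Finally, some player has no outgoing arc with probability at most $h4^h\,2^{1-h4^h}$. $\Box$

From now on we assume (a), (b) and (c).

## 3 A Function with a Hidden Shallow Tree

Every vertex $v$ has $\ell K$ boolean variables $y_{v,i,\sigma}$, where $i\in[\ell]$ and $\sigma\in[K]$. There are $kK$ variables in all. A label $a$ at $v$ *selects* the $\ell$ variables

$$y_{v,i,E(a)_i},\qquad i\in[\ell].$$

A solution on $S$ selects all the variables selected by its labels. In particular, a solution on $V$ selects $k$ variables.

The *board* of an arc $u\to w$ is the vertex set $P(u)\cap Z_w$.

**Definition 1.** Player $u$ *accepts* an assignment $y$ if both of the following hold.

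(i) All variables of all vertices in $Z_u$ are 0.

(ii) For every arc $u\to w$, every solution on its board selects at least one variable whose value is 1.

We define $f(y)=1$ if and only if some player accepts $y$.

Whether $u$ accepts depends only on the variables of $P(u)\cup Z_u$. By (a), their number is at most

$$4\rho m\cdot\ell K=k. \tag{2}$$

There are $2^{O(h)}=2^{o(N)}$ boards, and each has at most $2^{2\rho mb}=2^{o(N)}$ labelings. So $f$ can be evaluated in time $2^{o(N)}$ without knowing whether $\varphi$ is satisfiable.

In the same time we can check that every board has a solution. If one does not, then $\varphi$ is unsatisfiable and the reduction stops. We therefore assume that every board has a solution.

**Lemma 4.** If $\varphi$ is satisfiable, then $f$ has a decision tree of depth $2k$.

**Proof.** Fix a solution on $V$, and let $T$ be the set of $k$ variables it selects. The tree first reads $T$. Call a player $u$ *alive* if

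- the variables of $T$ that belong to $Z_u$ are all 0, and
- for every arc $u\to w$, some variable of $T$ that belongs to the board is 1.

The fixed solution restricts to a solution on every board, so an accepting player is alive.

At most one player is alive. Indeed, any two players are joined by an arc $u\to w$. If $u$ is alive, then $T$ has a 1 in $P(u)\cap Z_w\subseteq Z_w$, so $w$ is not alive.

If no player is alive, the tree outputs 0. Otherwise it reads the at most $k$ variables in (2) for the alive player, and outputs whether that player accepts. $\Box$

## 4 Zero Restrictions of $f$

In this section we treat unsatisfiable formulas. The *zero restriction* of a set $Q$ of variables substitutes 0 for each of them.

**Theorem 1.** Suppose $\varphi$ is unsatisfiable. Let $Q$ be a set of at most $Ck$ variables and let $\xi\in\{0,1\}$. The zero restriction of $Q$ can be extended, by at most $2k$ further zeros and at most $k$ ones, to a partial assignment that forces $f=\xi$.

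The main case is $\xi=1$. For it we show that $Q$ contains solutions for only a few boards.

Call a vertex *crowded* if more than $\lambda\ell$ of its variables are in $Q$. At most $Cm/\lambda=\gamma m/8$ vertices are crowded. A *node* is a pair $(v,a)$ such that $v$ is not crowded and all the variables selected by $a$ at $v$ are in $Q$.

By Lemma 2, any $2\lambda$ labels at one vertex together select at least

$$2\lambda\ell-\binom{2\lambda}{2}\frac{\ell}{4\lambda}>\lambda\ell$$

variables. Hence there are at most $2\lambda m$ nodes.

Two nodes *conflict* if their vertices are distinct and their labels are incompatible. For a sequence $\pi$ of nodes, possibly empty, define:

- $U(\pi)$, the set of nodes that conflict with no member of $\pi$;
- $\Gamma(\pi)$, the set of nodes of $U(\pi)$ that conflict with fewer than $\gamma m$ nodes of $U(\pi)$;
- $Y(\pi)$, the set of uncrowded vertices that have no node in $\Gamma(\pi)$.

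**Claim 1.** For every $\pi$ we have $|Y(\pi)|\ge\gamma m/4$.

**Proof.** Give each vertex that has a node in $\Gamma(\pi)$ the label of one such node. These vertices form fewer than $\gamma m^2/2$ incompatible pairs. Label the other vertices arbitrarily. There are at most $|Y(\pi)|+\gamma m/8$ of them. By Lemma 1,

$$\gamma m^2\le \gamma m^2/2+(|Y(\pi)|+\gamma m/8)\,m.$$

The claim follows. $\Box$

Let $j$ be a team and $w$ a player. Call $(j,w)$ *dangerous* if there is a set of pairwise nonconflicting nodes that includes a node at all but at most $2\rho^3m$ of the uncrowded vertices of $P_j\cap Z_w$.

**Claim 2.** Some team belongs to fewer than $h$ dangerous pairs.

**Proof.** Suppose not. Choose $h$ dangerous pairs for each team, which gives $h^2$ pairs in all. Put $\tau=\gamma\rho^2m/32$. Since $\rho=o(1)$, we have $\tau\ge2\rho^3m$. Say that a sequence $\pi$ *marks* $(j,w)$ if

$$|Y(\pi)\cap P_j\cap Z_w|<2\tau .$$

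We count marked pairs in two ways.

First fix $\pi$. By Claim 1 and (b), all but at most $g$ teams satisfy $|Y(\pi)\cap P_j|\ge\gamma\rho m/8$. For each such team, apply (b) to $Y(\pi)\cap P_j$. All but at most $g$ players $w$ satisfy

$$|Y(\pi)\cap P_j\cap Z_w|\ge\gamma\rho^2m/16=2\tau.$$

Thus every sequence marks at most $2gh$ of the chosen pairs.

Now fix a dangerous pair $(j,w)$, and let $I$ be a set of nodes that witnesses it. Suppose that $\pi$ consists of nodes of $I$ and does not mark $(j,w)$. Then $Y(\pi)\cap P_j\cap Z_w$ has at least $2\tau$ vertices, all uncrowded. At least $\tau$ of them have a node in $I$.

Each of these nodes lies in $U(\pi)$, because $I$ has no conflicts. None lies in $\Gamma(\pi)$, because its vertex is in $Y(\pi)$. So appending any one of them to $\pi$ removes at least $\gamma m$ nodes from $U(\pi)$. Starting from the empty sequence, this can happen at most $2\lambda/\gamma=t$ times.

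If there are no nodes, this shows that the empty sequence marks every chosen pair. Then $h\le2g$, which is false.

Otherwise, draw $t$ nodes independently and uniformly. As long as the current prefix consists of nodes of $I$ and does not mark $(j,w)$, the next node is one of those above with probability at least $\tau/(2\lambda m)=\gamma\rho^2/(64\lambda)$. Hence some prefix marks $(j,w)$ with probability at least $(\gamma\rho^2/(64\lambda))^t$.

A sequence of length $t$ has $t+1$ prefixes. Summing over the chosen pairs gives

$$h^2\left(\frac{\gamma\rho^2}{64\lambda}\right)^t\le (t+1)\cdot2gh .$$

Therefore $h=O(\rho^{-(2t+2)})$. This contradicts $h=\rho^{-(2t+3)}$ for large $N$. $\Box$

**Proof of Theorem 1.** Let $\xi=1$. Take the team $j$ of Claim 2, and let $D$ be the set of players $w$ for which $(j,w)$ is dangerous. By (c), team $j$ has a player $u$ with no arc into $D$.

Set all variables of $Z_u$ to 0. Set to 1 all variables of $P_j\setminus Z_u$ that are outside $Q$. By (2), this fixes at most $k$ further variables. Condition (i) holds for $u$.

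Suppose that (ii) fails for an arc $u\to w$. Then some solution on $P_j\cap Z_w$ selects only zeros. At a vertex outside $Z_u$, it therefore selects only variables of $Q$. So it provides pairwise nonconflicting nodes at all the uncrowded vertices of $(P_j\cap Z_w)\setminus Z_u$. By (a), at most $2\rho^3m$ vertices of the board lie in $Z_u$. Hence $w\in D$, a contradiction. So $u$ accepts and $f=1$.

Now let $\xi=0$. Let $X$ be the set of vertices that have at most $\ell$ variables outside $Q$. Set all variables of $X$ to 0. This uses at most $k$ further zeros.

Call a player $u$ *residual* if $Z_u\subseteq X$. A player with an arc into a residual player cannot accept, because that board has a solution and all its variables are 0. So at most one residual player can still accept. If there is one, take one of its outgoing arcs and a solution on that board, and set the selected variables to 0. This uses at most $k$ further zeros, and at most $\ell$ at each vertex. Now no residual player can accept.

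Every vertex outside $X$ still has an unset variable. Set one such variable to 1 at each of these vertices. This uses at most $m\le k$ ones, and it violates (i) for every player that is not residual. So $f=0$. $\Box$

## 5 From Zero Restrictions to Learning

We now pass to the uniform distribution. Fix $A\ge1$. Choose an integer $r\ge6$ with $2^r-3\ge2rA$, and use the construction above with $C=2^r$.

Replace each variable of $f$ by the AND of its own *block* of $r$ new variables. Add irrelevant variables to bring the total to

$$n=2^{2kr}.$$

This is possible because $K\le k$. Call the resulting function $F$. The *value* of a block is the AND of its variables. Under the uniform distribution the block values are independent, and each is 1 with probability $2^{-r}$.

**Lemma 5.** If $\varphi$ is satisfiable, then $F$ has a decision tree of depth $\log n$. If $\varphi$ is unsatisfiable, then every decision tree of size at most $n^A$ differs from $F$ with probability at least $4/n$.

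**Proof.** The first statement follows from Lemma 4, by reading a whole block for each query.

For the second, let $H$ be a tree of size at most $n^A\le2^{(C-3)k}$. Run $H$ on a uniform input. Whenever it touches a block for the first time, reveal the whole block. The next new block is determined by the blocks already revealed, and its content is uniform.

Consider the first $Ck$ blocks touched, or all of them if there are fewer. They all have value 0 with probability at least

$$(1-2^{-r})^{Ck}\ge4^{-k}.$$

A leaf whose path touches more than $Ck$ blocks is reached with probability at most $2^{-Ck}$. So all such leaves together have probability at most $8^{-k}$.

It follows that, with probability at least $4^{-k}-8^{-k}\ge8^{-k}$, the tree stops after touching a set $Q$ of at most $Ck$ blocks, all of value 0.

Condition on any such run, including the contents of its blocks. The other blocks are still independent and uniform. Apply Theorem 1 to $Q$, with $\xi$ opposite to the label of the leaf. The other blocks follow the resulting partial assignment with probability at least

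$$(1-2^{-r})^{2k}\,2^{-rk}\ge2^{-(r+2)k},$$

and then $H\ne F$. Since $r\ge6$,

$$\Pr[H\ne F]\ \ge\ 2^{-(r+5)k}\ \ge\ 2^k/n\ \ge\ 4/n.\qquad\Box$$

**Theorem 2.** Assume rETH. For every $A\ge1$ there is a $c>0$ such that no randomized algorithm with membership queries and running time $n^{c\log\log n}$ distinguishes, with probability $2/3$, between

- functions on $n$ variables that have a decision tree of depth $\log n$, and
- functions on $n$ variables at distance at least $4/n$ from every decision tree of size at most $n^A$.

**Proof.** Suppose there is such an algorithm. Given $\varphi$, carry out the construction. The random choices satisfy Lemma 3 with probability $1-o(1)$. If some board has no solution, answer that $\varphi$ is unsatisfiable. Otherwise run the algorithm on $F$. By Lemma 5, this decides $\varphi$ with probability at least $2/3-o(1)$.

By (1), $\log n=2kr\le C'N/\log N$, where $C'$ depends only on $A$. In particular, $n=2^{o(N)}$. The construction and each query take time $2^{o(N)}$. We stop the computation if this bound is exceeded, which can happen only when Lemma 3 fails. The total time is

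$$2^{o(N)}\,n^{c\log\log n}\le2^{cC'N+o(N)}.$$

For $c=\delta/(2C')$ this contradicts rETH. $\Box$

A tree of depth $A\log n$ has size at most $n^A$. So Theorem 2 also gives the statement about depth in the introduction. We now obtain the main result.

**Theorem 3.** Assume rETH. For every $A\ge1$ there is a $c>0$ such that no randomized algorithm with running time $n^{c\log\log n}$ does the following. Given membership queries to a decision tree of depth $\log n$ on $n$ variables, it outputs with probability $2/3$ a decision tree of size at most $n^A$ and error at most $1/n$ under the uniform distribution.

This remains true if the algorithm is also given uniform random examples and the multilinear polynomial of the target over $GF(2)$.

**Proof.** Suppose there is such a learner. Run it on the given function for its allotted time. If it outputs a tree of size at most $n^A$, compare that tree with the function on $O(n)$ uniform points. This distinguishes error at most $1/n$ from error at least $4/n$ with probability $0.99$.

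Repeat this experiment twice, and accept if one of the trees passes. A tree of depth $\log n$ is accepted with probability greater than $2/3$. A function of the second kind in Theorem 2 is accepted with probability at most $0.02$. This contradicts Theorem 2 when $c$ is half the constant given there.

Uniform examples can be simulated with membership queries. By [BM95], the polynomial of a decision tree of depth $O(\log n)$ can be found from membership queries in randomized time $poly(n)$, with probability as close to 1 as we wish. So these additional inputs can be supplied by first running that algorithm, with a time limit. $\Box$

## 6 Appendix

**Proof of Lemma 1.** Let $\mathcal F=GF(256)$ and $L=\lfloor N^{1/4}\rfloor$. Products of vectors and arrays are taken entry by entry.

**The code.** We need a linear code $\mathcal C\subseteq\mathcal F^{L'}$ of dimension $L$, with $L'=\Theta(L)$, that has the following property. If $\mathcal C^+$ is the span of all products of at most three codewords, then every nonzero word of $\mathcal C^+$ has at most $L'/2$ zeros.

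By [GS96], for every $i\ge1$ there is a function field over $\mathcal F$ of genus at most $16^i$ with at least $15\cdot16^i$ rational places. Take the least $i$ with $16^i\ge L$. Fix one rational place $P$ and $L'=15\cdot16^i-1$ others.

By the Riemann–Roch theorem, the functions with no pole except one of order at most $2\cdot16^i$ at $P$ form a space of dimension at least $L$. Evaluate an $L$-dimensional subspace at the other places. A nonzero linear combination of products of at most three such functions has at most $6\cdot16^i\le L'/2$ zeros. So the code exists, and exhaustive search finds one in time $2^{O(L^2)}=2^{o(N)}$.

Order the coordinates so that every vector in $\mathcal F^L$ is the prefix of a unique codeword, its *encoding*. Let $\mathcal C^0$ be the set of words of $\mathcal C^+$ whose first $L$ entries are 0.

**Arranging the formula in a cube.** We may assume that each variable of $\varphi$ occurs $O(1)$ times. Indeed, we can give each occurrence its own variable and join the copies by a cycle of implications. This increases $N$ by a constant factor.

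A *gate* is a pair of unknowns $\alpha,\beta\in\mathcal F$. Its *values* are $\alpha$, $\beta$ and $\alpha\beta$. For each variable of $\varphi$ take a gate with the equations $\alpha=\beta$ and $\alpha=\alpha\beta$, which force $\alpha\in\{0,1\}$. A literal is then $\alpha$ or $1-\alpha$. For a clause with literals $l_1,l_2,l_3$, possibly repeated, take two gates with the equations

$$\alpha=1-l_1,\quad \beta=1-l_2,\quad \alpha'=\alpha\beta,\quad \beta'=1-l_3,\quad \alpha'\beta'=0 .$$

This system is solvable exactly when $\varphi$ is satisfiable. It has $O(N)$ gates. Every equation is affine in the values of at most two gates, and every gate occurs in $O(1)$ equations.

Divide the gates evenly among $L$ rows. The *type* of an equation is the set of rows of its gates. Divide the equations of each type evenly among $L$ columns. For every occurrence of a gate in an equation, place a copy of the gate in the cell given by the row of the gate and the column of the equation. A row belongs to at most $L$ types. So each cell receives $O(N/L^2+L)=O(N/L^2)$ copies.

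Each row requires all copies of the same gate to be equal. Each column requires its equations to hold for their own copies. Every row and every column then has $O(N/L)$ equations.

Choose $\mu=O(N/L^3)$ so that every cell has at most $L\mu$ copies, and every row and column has at most $L^2\mu$ equations. After padding, the unknowns form two arrays $\alpha,\beta:[L]^3\to\mathcal F^\mu$, whose first two coordinates are the row and the column.

For each equation, subtract its right side from its left side. These differences form arrays $R_1,R_2:[L]^3\to\mathcal F^\mu$, for the rows and the columns respectively. For $d\in\{1,2\}$ and $i\in[L]$ we have

$$R_d|_{x_d=i}=M_{d,i}\,z_{d,i}.$$

Here $M_{d,i}$ is a known matrix, and $z_{d,i}$ lists the constant 1 and the entries of $\alpha,\beta,\alpha\beta$ on the plane $x_d=i$. The formula is satisfiable exactly when some $\alpha,\beta$ give $R_1=R_2=0$.

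**Encoding the cube.** All encodings and code conditions below apply to each of the $\mu$ components separately. Encode $\alpha$ and $\beta$ in all three directions, obtaining arrays $\tilde\alpha,\tilde\beta$ on $[L']^3$.

For $i\in[L']$, let $\tilde z_{d,i}$ list the constant 1 and the entries of $\tilde\alpha,\tilde\beta,\tilde\alpha\tilde\beta$ at the points with $x_d=i$ whose other two coordinates are in $[L]$.

Compose $M_{d,i}$ with the map that encodes its output in the two directions of the plane. Then encode each entry of the resulting matrices as a function of $i$. This gives matrices $\tilde M_{d,i}$ for $i\in[L']$. Define arrays $\tilde R_d$ on $[L']^3$ by

$$\tilde R_d|_{x_d=i}=\tilde M_{d,i}\,\tilde z_{d,i}. \tag{3}$$

Along direction $d$, every line of $\tilde R_d$ is a sum of products of at most three codewords, so it lies in $\mathcal C^+$. Along the other two directions its lines lie in $\mathcal C$. For $i\le L$, its plane $x_d=i$ is the encoding of the corresponding plane of $R_d$. Therefore

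$$R_d=0\iff\text{all lines of }\tilde R_d\text{ in direction }d\text{ lie in }\mathcal C^0. \tag{4}$$

**The labeling problem.** The vertices are the $m=3L'$ axis-parallel planes of $[L']^3$. A label proposes values of the four arrays $\tilde\alpha,\tilde\beta,\tilde R_1,\tilde R_2$ on its plane. It has $b=O(L^2\mu)=O(N/L)$ bits.

A label is *valid* if it meets the following two conditions.

- All axis-parallel lines in the plane lie in $\mathcal C$, except that lines of $\tilde R_d$ in direction $d$ must lie in $\mathcal C^0$.
- If the plane is $x_d=i$ with $d\in\{1,2\}$, then (3) holds on it.

Two labels are compatible if both are valid and they agree wherever their planes meet. This can be checked in time $poly(N)$.

If $\varphi$ is satisfiable, the arrays obtained from a satisfying assignment give a solution on $V$, by (4).

**Soundness.** Suppose that a labeling has fewer than $\gamma m^2$ incompatible pairs. We show that $\varphi$ is satisfiable.

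Call a plane *bad* if it is incompatible with at least $L'/4$ others, and *good* otherwise. The number of bad planes is less than

$$\frac{2\gamma(3L')^2}{L'/4}=72\gamma L'<L'/2 .$$

Every good plane has a valid label.

Any two good planes are compatible. If they were not, they would disagree on their common line, and hence in at least $L'/2$ points of that line. Through each such point there is a plane in the third direction, and it is incompatible with one of the two. So one of the two would be bad.

Let $I_d$ be the set of $i$ for which the plane $x_d=i$ is good. Then $|I_d|>L'/2$, so a word of $\mathcal C^+$ is determined by its entries in $I_d$.

The good labels define four arrays on $I_1\times I_2\times I_3$. Their lines lie in the restrictions of the required codes. Hence each array belongs to the tensor product of these restricted codes. Restriction is injective on each code, so each array extends uniquely to an array on $[L']^3$ all of whose lines lie in the required codes. Call the extensions $\alpha^*,\beta^*,R_1^*,R_2^*$. By the same uniqueness in two dimensions, they agree with the label of every good plane on the whole plane.

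Let $\alpha,\beta$ be the restrictions of $\alpha^*,\beta^*$ to $[L]^3$. Then $\tilde\alpha=\alpha^*$ and $\tilde\beta=\beta^*$. Compute $\tilde R_d$ from them by (3). Good labels satisfy (3), so $\tilde R_d=R_d^*$ on all planes $x_d=i$ with $i\in I_d$. The lines of both arrays in direction $d$ lie in $\mathcal C^+$. Therefore $\tilde R_d=R_d^*$ everywhere.

The lines of $R_d^*$ in direction $d$ lie in $\mathcal C^0$. By (4), $R_1=R_2=0$, and so $\varphi$ is satisfiable. $\Box$
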